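# The $(\log n)^2$ Horizon of Nonatomic Behavior in Large Finite Games with Private Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long one of $n$ players stays negligible in an anonymous dynamic game where everyone remembers his own states and sees the exact distribution of states. States and actions are finite, the primitives are Lipschitz, total payoffs are bounded, and all transition probabilities are at least $\gamma$. For an explicit constant $I=I(\gamma)$, Nash behavior and price-taking behavior agree up to a power of $1/n$ for all horizons below $(1-\delta)(\log n)^2/(4I)$. Above $(1+\delta)(\log n)^2/(4I)$ this fails in a two-state game, because players can cancel their own noise so accurately that the aggregate exposes a single deviator. We also treat discounted games whose transitions do not depend on the population and whose state counts are published with Gaussian errors of variance $\sigma^2$. There the critical effective horizon has order $\sigma^2+(\log n)^2$. Well below it, players are price takers. Well above it, every stationary outcome that is individually rational and enforceable through state frequencies is sustained by approximate Nash equilibria.

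**Keywords:** Nonatomic Game; Price Taking; Private Memory; Folk Theorem; $\epsilon$-Equilibrium

## 1 Introduction

We find the horizon up to which a large finite dynamic game behaves like a nonatomic game (NG), in which each player takes the path of the population as given. Yang [21] showed that an NG equilibrium, which uses neither history nor observation, is an approximate equilibrium of large finite games. He concluded that the details of what players observe and remember can be left aside. Prediction also needs the converse: players who do observe and remember should have no other kind of equilibrium.

A familiar count suggests that the converse holds for a long time. Suppose individual transitions are noisy and players see how many of them occupy each state. Over $T$ periods one player can move the cumulative count by order $T$, while its noise has order $\sqrt{nT}$. He should therefore remain hidden until $T$ is comparable to $n$.

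This count is wrong when players remember their own states. A player who has been unlucky can compensate later. He can then compensate for the errors of his compensation, on smaller and smaller scales. After order $(\log n)^2$ periods a weighted sum of his states is fixed to an accuracy better than $n^{-1/2}$. If everybody does this, the same weighted sum of the public counts has almost no noise left.

We show that nothing works faster, and we identify the constant. Let all transition probabilities be at least $\gamma\in(0,1/2)$, and put
$$
I=-\int_0^{\log\frac{1-\gamma}{\gamma}}\log\big(\gamma e^{u}+(1-\gamma)e^{-u}\big)\,\frac{du}{u},
\qquad
T_n^*=\frac{(\log n)^2}{4I}. \tag{1}
$$
For finite state and action spaces and Lipschitz primitives, we prove the following.

- If $T\le(1-\delta)T_n^*$, every player is negligible against every profile of strategies, however asymmetric or history-dependent. Hence all Nash equilibria are approximately price-taking (Theorem 1).
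- If $T\ge(1+\delta)T_n^*$, this fails in a two-state game. It fails for approximate equilibria when the counts are observed in every period. It fails for exact equilibria when a single bit about them is published at the end (Theorem 2).
- In discounted games with population-independent transitions and measurement variance $\sigma^2$, price taking gives way to a folk theorem in approximate equilibria at an effective horizon of order $\sigma^2+(\log n)^2$ (Theorem 3).

Section 2 surveys related work and Section 3 sets up the games. Section 4 solves the one-player problem behind (1). Sections 5 and 6 treat the transient and stationary cases. Section 7 draws implications and Section 8 concludes. Proofs are in the appendices.

## 2 Literature Survey

Sequential NGs were introduced by Jovanovic and Rosenthal [10], and Bergin and Bernhardt [3] allowed their aggregate path to be random. The related theory of mean field games is developed in Lasry and Lions [12]. Yang [21] passed from NG equilibria to finite games at a fixed horizon or discount factor. Yardim, Goldman, and He [22] showed that a deterministic NG equilibrium can cease to be an approximate equilibrium after order $\log n$ periods, because fluctuations may be amplified. We allow the aggregate to be random and ask when one player can influence it.

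In the converse direction, Lacker [11] proved for nondegenerate diffusions and a fixed horizon that closed-loop equilibria converge to NG equilibria with a random environment. Cardaliaguet and Rainer [4] showed that this fails for long-run average payoffs when each player's trajectory is observed. Doncel, Gast, and Gaujal [6] also gave examples in which punishments survive the limit. Tangpi and Zhang [20] obtained ergodic convergence for open-loop equilibria, where punishments are unavailable. These results do not locate the change of regime as the horizon and the population grow together.

For repeated games, negligibility goes back to Green [8] and Sabourian [17]. It was extended by Fudenberg, Levine, and Pesendorfer [7], Al-Najjar and Smorodinsky [2], and Pai, Roth, and Ullman [14]. The closest quantitative work is by Sugaya and Wolitzky [19]. They show that cooperation is impossible when the per-capita channel capacity of monitoring is much smaller than the discount rate. A vector of counts carries $O(\log n)$ bits, so if it is the only signal, cooperation needs an effective horizon of order at least $n/\log n$. Here each player also sees his own state, and the signals jointly carry order $n$ bits. A different argument is needed, and the answer is different.

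We borrow several ideas. A state sequence with transition probabilities bounded below is a source in the sense of Santha and Vazirani [18]. Correcting errors on decreasing scales is the principle of the beta-encoders of Daubechies, DeVore, Güntürk, and Vaishampayan [5]. Our folk theorem uses review phases as in Radner [16] and quotas as in Jackson and Sonnenschein [9]; its enforceability condition parallels the one in [4]. The exact equilibrium uses delayed information, as in Abreu, Milgrom, and Pearce [1], and a potential in the sense of Monderer and Shapley [13]. To our knowledge, Proposition 1 and the resulting thresholds are new.

## 3 The $n$-player Game and Its Nonatomic Counterpart

### 3.1 Game Primitives

The state space $S$ and action space $X$ are finite, and $|S|\ge2$. We write $\mathcal P(S\times X)$ for the distributions on $S\times X$, $|\cdot|$ for the $\ell^1$ norm, and $\|\cdot\|$ for the Euclidean norm. The periods are $t=0,\dots,T$, with $T\ge1$. Initial states are arbitrary and commonly known.

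In period $t$, player $i$ is in state $s_{it}$ and takes action $x_{it}$. Let $\tau_t$ be the empirical distribution of all $n$ state-action pairs, and $\tau_t^{-i}$ that of the other $n-1$. The player receives $f_t(s_{it},x_{it},\tau_t^{-i})$. He then moves to $s'$ with probability $g_t(s_{it},x_{it},\tau_t^{-i}\mid s')$, independently of the other players' moves.

Fix $\gamma\in(0,1/2)$ and $L\ge2$. The horizon and the functions $f_t,g_t$ may vary with $n$, subject to the following.

**Assumption 1.** All transition probabilities are at least $\gamma$, and $|g_t(s,x,\tau)-g_t(s,x,\tau')|\le L|\tau-\tau'|$.

**Assumption 2.** There are numbers $w_t$ with $\sum_t w_t\le L$ such that $|f_t|\le w_t$ and $f_t$ is $w_t$-Lipschitz in $\tau$.

Let $Y_t(s)$ be the number of players in state $s$ in period $t$. A *strategy* chooses $x_{it}$, possibly at random, from the player's own past actions, his past and present states, and $Y_0,\dots,Y_t$. Nothing else is observed; in particular, the actions of others are not.

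Write $U_i(\beta)$ for player $i$'s expected total payoff under a profile $\beta$. The profile is an *$\epsilon$-equilibrium* if $U_i(\beta)\ge U_i(\xi,\beta_{-i})-\epsilon$ for all players $i$ and strategies $\xi$.

### 3.2 Price Taking

Let the $n$ players follow $\beta$. An *outsider* starts at $s_{i0}$, observes the counts $Y_t$, and follows a strategy $\xi$. His payoffs and transitions are $f_t(\cdot,\cdot,\tau_t)$ and $g_t(\cdot,\cdot,\tau_t)$, but he is not counted in $\tau_t$ or $Y_t$. He is thus a nonatomic player in a random environment. Let $V_i(\xi;\beta)$ be his expected total payoff.

We call $\beta$ *$\epsilon$-price-taking* if $V_i(\beta_i;\beta)\ge V_i(\xi;\beta)-\epsilon$ for all $i$ and $\xi$.

## 4 Cancellation of Individual Noise

We first ask how accurately one player can control a weighted sum of his states.

In the *binary model*, $S=X=\{-1,+1\}$, and the next state equals the current action with probability $1-\gamma$. Define weights and running sums by
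$$
r_t=\frac{e^{\sqrt{I(T-t)}}}{\sum_{j=1}^Te^{\sqrt{I(T-j)}}},\qquad W_t=\sum_{j=1}^t r_js_j,\qquad W_0=0. \tag{2}
$$
The *balancing rule* plays $x_t=-\operatorname{sign}W_t$, and tosses a fair coin when $W_t=0$.

**Proposition 1.** *Let $s_1,\dots,s_T$ be random elements of $S$ with $P(s_t=s\mid s_1,\dots,s_{t-1})\ge\gamma$ for all $t$ and $s$. Let $\theta_t:S\to\mathbb R$ and $W=\sum_t\theta_t(s_t)$. There is a constant $C=C(\gamma)$ for which the following hold.*

*(i) If $2r=\max_t(\max\theta_t-\min\theta_t)$, then*
$$\operatorname{Var}W\ge r^2\exp\big(-2\sqrt{IT}-CT^{1/4}\big).$$

*(ii) If all $\theta_t$ vanish at some state $s^\circ$ and $b=\max_{t,s}|\theta_t(s)|\le\pi$, then*
$$1-|Ee^{\mathrm iW}|^2\ge b^2\exp\big(-2\sqrt{IT}-CT^{1/4}\big).$$

*(iii) In the binary model, the balancing rule gives $EW_T=0$ and*
$$EW_T^2\le CT\,r_1^2\exp\big(-2\sqrt{IT}\big).$$

Parts (i) and (iii) show that the least attainable variance, relative to the square of the largest weight, is $\exp(-(2+o(1))\sqrt{IT})$. The equation $n\exp(-2\sqrt{IT})=1$ has the solution $T=T_n^*$. Part (ii) shows that arithmetic features of the exact counts, such as parities, offer no shortcut.

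## 5 The Transient Threshold

### 5.1 Main Transient Result

**Theorem 1.** *Fix $\delta\in(0,1)$. There is $n_0=n_0(\delta,|S|,|X|,\gamma,L)$ such that the following hold for all $n\ge n_0$, all games satisfying Assumptions 1 and 2 with $T\le(1-\delta)T_n^*$, and all $\beta$, $i$, and $\xi$.*

*(i) Consider the joint law of $(Y_0,\dots,Y_T)$ and player $i$'s history under $(\xi,\beta_{-i})$. It is within $n^{-\delta/20}$ in total variation of the corresponding law for an outsider who uses $\xi$ against $\beta$.*

*(ii) $|U_i(\xi,\beta_{-i})-V_i(\xi;\beta)|\le n^{-\delta/20}$.*

*(iii) For each $j$, take the conditional law, given $\tau_0,\dots,\tau_T$, of the period-$t$ state and action of an outsider who starts at $s_{j0}$ and uses $\beta_j$. Let $\bar\tau_t$ be the average of these laws over $j$. Then $E|\tau_t-\bar\tau_t|\le n^{-\delta/20}$ for every $t$.*

*In particular, every $\epsilon$-equilibrium is $(\epsilon+2n^{-\delta/20})$-price-taking, and every $\epsilon$-price-taking profile is an $(\epsilon+2n^{-\delta/20})$-equilibrium.*

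An equilibrium therefore approximately meets both requirements of an NG equilibrium with a random environment. Each player optimizes against that environment, and the environment is the average of the resulting behavior. The estimates hold strategy by strategy, so the conclusion also holds when players observe or remember less.

In the proof, we freeze the public record, which makes the players independent. Proposition 1(ii) then yields a local Gaussian approximation for the entire record. Its mean and covariance depend on the record, but only causally, and this is enough.

### 5.2 Sharpness

Take the binary model with the weights (2), and let $c_*=1/200$. In each period $t\ge1$ a player receives $-c_*r_ts_t$. In period $T$ he also receives
$$\mathbf 1\{x_T=+1\}\,(2\mu-1),$$
where $\mu$ is the share of action $+1$ in his environment. This is a coordination payoff. It is $1$ if everyone chooses $+1$ and $0$ if everyone chooses $-1$. Assumptions 1 and 2 hold. A price taker in this game should play $-1$ in every period before $T$.

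**Theorem 2.** *Fix $\delta\in(0,1)$. For all large $n$ and all $T\ge(1+\delta)T_n^*$, this game has the following properties.*

*(i) For some $\beta$ and $\xi$, the total variation distance in Theorem 1(i) is $1-o(1)$.*

*(ii) There is a symmetric $2n^{-\delta/9}$-equilibrium $\beta$ such that, for every $i$,*
$$\sup_\xi V_i(\xi;\beta)-V_i(\beta_i;\beta)\ge c_*(1-2\gamma).$$

*(iii) Suppose the players learn nothing about the counts except one suitable bit, published in period $T$. Then there is an exact Nash equilibrium $\beta$ with*
$$\frac1n\sum_i\Big[\sup_\xi V_i(\xi;\beta)-V_i(\beta_i;\beta)\Big]\ge c_*\Big(1-2\gamma-\frac3n\Big).$$

So, for every $\gamma$, the constant in (1) cannot be improved over the class of games covered by Theorem 1.

## 6 The Stationary Case

Fix a payoff $f(s,x,\tau)$ that is Lipschitz in $\tau$, and a kernel $g(s,x\mid s')\ge\gamma$ that does not depend on $\tau$. The horizon is infinite, and period $t$ has weight $(1-\alpha_n)\alpha_n^t$. Let $H_n=1/(1-\alpha_n)$ be the effective horizon.

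We also allow measurement error. In place of $Y_t$, everyone sees $\hat Y_t$, obtained by adding an independent $N(0,\sigma_n^2)$ error to each count. Exact observation is the case $\sigma_n=0$.

Let $\mathcal T$ be the polytope of stationary state-action distributions:
$$
\mathcal T=\Big\{\tau\in\mathcal P(S\times X):\ \sum_x\tau(s',x)=\sum_{s,x}\tau(s,x)g(s,x\mid s')\ \text{ for all } s'\Big\}.
$$
Write $f_\tau=f(\cdot,\cdot,\tau)$ and $\langle\phi,\tau\rangle=\sum_{s,x}\phi(s,x)\tau(s,x)$. Put
$$v(\tau)=\langle f_\tau,\tau\rangle,\qquad \bar v(\tau)=\max_{\tau'\in\mathcal T}\langle f_\tau,\tau'\rangle.$$

A *long-run NG equilibrium* is a $\tau^*\in\mathcal T$ with $v(\tau^*)=\bar v(\tau^*)$. One exists by Kakutani's theorem. Following [12], we call $f$ *strictly monotone* if $\langle f_\tau-f_{\tau'},\tau-\tau'\rangle<0$ for all $\tau,\tau'\in\mathcal P(S\times X)$ with $f_\tau\ne f_{\tau'}$.

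**Definition 1.** A distribution $\tau\in\mathcal T$ is *enforceable* if it maximizes $\langle f_\tau,\cdot\rangle$ among members of $\mathcal T$ with the same state marginal. It is *individually rational* if $v(\tau)\ge\min_{\mathcal T}\bar v$.

Enforceability rules out profitable deviations that leave a player's state frequencies unchanged.

**Theorem 3.** *Consider the game of this section, with $H_n\to\infty$, and put $H_n^*=\sigma_n^2+(\log n)^2$.*

*(i) If $H_n/H_n^*\to0$, then*
$$\sup_{\beta,i,\xi}|U_i(\xi,\beta_{-i})-V_i(\xi;\beta)|\to0.$$
*If also $f$ is strictly monotone and $\tau^*$ is a long-run NG equilibrium, then $\max_i|U_i-v(\tau^*)|\to0$ along every sequence of $\epsilon_n$-equilibria with $\epsilon_n\to0$.*

*(ii) If $H_n/H_n^*\to\infty$, then for every enforceable and individually rational $\tau$ there are symmetric $\epsilon_n$-equilibria, with $\epsilon_n\to0$, in which $\max_i|U_i-v(\tau)|\to0$.*

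The count in the introduction would predict the threshold $\sigma_n^2+n$. Measurement noise has the predicted effect. The players' own noise, although its variance in each period has order $n$, contributes only $(\log n)^2$.

## 7 Implications of the Main Results

### 7.1 Competition and Collusion

Suppose $f$ depends on $\tau$ only through its state marginal. Any maximizer of $v$ over $\mathcal T$ is then enforceable. It is also individually rational, because its value is at least $v(\tau^*)=\bar v(\tau^*)$. Theorem 3(ii) therefore sustains the best stationary outcome.

For example, let a firm's output $s\in\{0,1\}$ equal its previous production decision with probability $1-\gamma$. Let its profit be $s(1-\mu)$, where $\mu$ is the average output of the other firms. This payoff is strictly monotone. The competitive profit is $\gamma(1-\gamma)$ and the cartel profit is $1/4$.

Suppose total output is public. If $(1-\alpha_n)(\log n)^2\to\infty$ and $\alpha_n\to1$, all approximate equilibria yield the competitive profit in the limit. If $(1-\alpha_n)(\log n)^2\to0$, some yield the cartel profit, although no firm ever sees the output of an individual rival.

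### 7.2 The Roles of Observation and Memory

The short threshold needs both observation and private memory. Without either one, players stay negligible for a polynomial number of periods.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(i) If no strategy depends on the counts, then $|U_i(\xi,\beta_{-i})-V_i(\xi;\beta)|\le C\sqrt{T/n}$, where $C=C(\gamma,L)$.*

*(ii) Suppose each strategy in $\beta$ depends only on the player's current state and on $Y_0,\dots,Y_t$. Then for large $n$, conclusions (i)–(iii) of Theorem 1 hold with $\delta=1/2$ for all $T\le n^{1/1000}$ and all $\xi$.*

The exponent in (ii) is not optimized.

## 8 Concluding Remarks

With uniformly positive transitions and public state counts, the nonatomic description holds for all strategies up to the horizon $T_n^*$, and in general no longer.

Three questions remain. The constant in (1) is sharp over the class of games, but a particular kernel may have a larger one. Theorem 3(ii) assumes population-independent transitions. Finally, when counts are published in every period, our equilibria above the threshold are approximate, with vanishing error. We do not know whether exact equilibria of such games have the same threshold.

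# Appendices

Throughout, $C$ and $c$ are positive constants that depend only on the fixed primitives and may change from line to line. The number $n$ is large.

## A Basic Estimates and a Local Limit Lemma

If $W'$ is an independent copy of a real random variable $W$, then
$$1-|Ee^{\mathrm iW}|^2=E[1-\cos(W-W')]\le\operatorname{Var}W. \tag{A.1}$$
Since $1-\cos u\ge u^2/4$ on $[-2,2]$, we also have
$$1-|Ee^{\mathrm iW}|^2\ge\tfrac12\operatorname{Var}W\qquad\text{if }|W|\le1. \tag{A.2}$$
We shall also use the chain rule for relative entropy, Pinsker's inequality, and
$$\mathrm{KL}(p\,\|\,q)\le|p-q|^2/\gamma\qquad\text{if }q\ge\gamma. \tag{A.3}$$

Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. The next lemma follows from the classical method of exponential tilting. We give the proof because the dimension grows and the covariance is nearly degenerate.

**Lemma 1.** *Fix $\eta\in(0,1)$ and let $D\le n^{\eta/50}$. Let $Z_j$ be finitely many independent vectors in $\{-1,0,1\}^D$. Suppose their sum has mean $m$ and covariance $\Sigma$, with diagonal entries at most $2n$, and that*
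$$
\mathcal N(\omega):=\sum_j\big(1-|Ee^{\mathrm i\omega\cdot Z_j}|^2\big)\ge n^\eta\|\omega\|^2\qquad\text{on }[-\pi,\pi]^D.
$$
*Put $B=2\sqrt D\log n$ and $e_n=D^2(\log n)^3n^{-\eta/2}$. Then $\Sigma\succeq n^\eta\mathrm{Id}$, and*
$$P\Big(\sum_jZ_j=y\Big)=(1+O(e_n))\,\varphi_\Sigma(y-m)$$
*uniformly over $y\in\mathbb Z^D$ with $(y-m)^\top\Sigma^{-1}(y-m)\le B^2$.*

**Proof.** By (A.1), $\mathcal N(\omega)\le\omega^\top\Sigma\omega$, which gives the first claim. Put
$$\lambda=\Sigma^{-1}(y-m),\qquad \bar Z_j=Z_j-EZ_j,\qquad \Phi(z)=\prod_jEe^{z\cdot\bar Z_j}.$$
Then $\lambda^\top\Sigma\lambda\le B^2$. With $z=\lambda+\mathrm i\omega$, Fourier inversion gives
$$P\Big(\sum_jZ_j=y\Big)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}\Phi(z)e^{-z^\top\Sigma\lambda}\,d\omega. \tag{A.4}$$

The ellipsoid $\{\omega^\top\Sigma\omega\le B^2\}$ lies inside the cube. On it,
$$|z\cdot\bar Z_j|\le\kappa:=4B\sqrt D\,n^{-\eta/2}=o(1).$$
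Taylor expansion of each factor gives $\log\Phi(z)=\frac12z^\top\Sigma z+O(\kappa B^2)$, and $\kappa B^2=O(e_n)$. The integrand is therefore
$$(1+O(e_n))\exp\big(-\tfrac12\lambda^\top\Sigma\lambda-\tfrac12\omega^\top\Sigma\omega\big).$$
The proportion of the Gaussian integral outside the ellipsoid is at most $2^{D/2}e^{-B^2/4}$. So the ellipsoid contributes $(1+O(e_n))\varphi_\Sigma(y-m)$ to (A.4).

Outside the ellipsoid, $\mathcal N(\omega)\ge B^2/2$. This follows from (A.2) if $\|\omega\|\le D^{-1/2}$, and from $\mathcal N(\omega)\ge n^\eta/D$ otherwise.

The law of $Z_j$ tilted by $e^{\lambda\cdot Z_j}$ has density at least $e^{-2\kappa}$. By the identity in (A.1), tilting thus keeps each term of $\mathcal N$ at least half as large. Using $u\le e^{-(1-u^2)/2}$ for $u\in[0,1]$, we get
$$|\Phi(z)|\le\Phi(\lambda)e^{-\mathcal N(\omega)/4}.$$
The rest of (A.4) is consequently at most $2\exp(-\frac12\lambda^\top\Sigma\lambda-B^2/8)$ in absolute value. Since $\det\Sigma\le(2n)^D$, its ratio to $\varphi_\Sigma(y-m)$ is at most $2(4\pi n)^{D/2}e^{-B^2/8}=O(e_n)$. ∎

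## B Proofs of Section 4

Let $\zeta_1,\zeta_2,\dots$ be independent signs with $P(\zeta_t=1)=\gamma$. For $u\ge0$ put
$$\Lambda(u)=\log Ee^{u\zeta_1},\qquad\psi(u)=\max\{-\Lambda(u),0\},\qquad u^*=\log\tfrac{1-\gamma}{\gamma}.$$
The function $\psi$ equals $-\Lambda$ and is concave on $[0,u^*]$. It vanishes beyond $u^*$, and $\int_0^\infty\psi(u)\,du/u=I$. Also $|\Lambda'|\le1$, $\Lambda'(u)\to1$, and $\Lambda''(u)$ decays exponentially.

**Proof of Proposition 1(i).** By scaling and adding constants, assume $r=1$ and $\max\theta_t=-\min\theta_t=a_t$, so that $\max_ta_t=1$.

Given the past, both $\theta_t(s_t)$ and $-\theta_t(s_t)$ stochastically dominate $a_t\zeta_t$. By backward induction, given $s_1,\dots,s_{t-1}$, both of $\pm\sum_{j\ge t}\theta_j(s_j)$ dominate $\sum_{j\ge t}a_j\zeta_j$. For $y>0$, one of the half-lines $[y,\infty)$ and $(-\infty,-y]$ is at distance at least $y$ from the conditional mean of this tail sum. Hence
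$$\operatorname{Var}W\ge y^2\,P\Big(\sum_{j\ge t}a_j\zeta_j\ge y\Big)\qquad\text{for all }t\text{ and }y>0. \tag{B.1}$$

Fix $p\ge p_0:=C_0T$, and set
$$u_j=pa_j,\qquad J(p)=\sum_{j=1}^Tu_j^2\Lambda''(u_j),\qquad\Delta_t=\sum_{j\ge t}u_j\Lambda'(u_j).$$
We have $J(p)\le CT$, and $u\Lambda'(u)$ is bounded below. For large $C_0$, it follows that
$$\Delta_1\ge p/2-CT\ge1+2\sqrt{J(p)}.$$
Let $t$ be the last index with $\Delta_t\ge1+2\sqrt{J(p)}$. Then $\Delta_{t+1}<1+2\sqrt{J(p)}$, where $\Delta_{T+1}=0$. Consider the event
$$A=\Big\{\Big|\sum_{j>t}u_j\zeta_j-\Delta_{t+1}\Big|\le2\sqrt{J(p)}\Big\}.$$

Tilt each $\zeta_j$, $j>t$, by $e^{u_j\zeta_j}$. Under the tilted law, Chebyshev's inequality gives $A$ probability at least $3/4$. Undoing the tilt,
$$P(A)\ge\tfrac34\exp\Big(-1-4\sqrt{J(p)}-\sum_{j=1}^T\psi(u_j)\Big).$$
On $A\cap\{\zeta_t=1\}$, which has probability $\gamma P(A)$,
$$\sum_{j\ge t}u_j\zeta_j\ge u_t+\Delta_{t+1}-2\sqrt{J(p)}\ge\Delta_t-2\sqrt{J(p)}\ge1.$$
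Taking $y=1/p$ in (B.1), we obtain for every $p\ge p_0$
$$-\log\operatorname{Var}W\le2\log p+\sum_j\psi(pa_j)+4\sqrt{J(p)}+C. \tag{B.2}$$

Now average (B.2) over $\log p$, uniformly on $[\log p_0,\log p_0+\sqrt{IT}]$. By scale invariance of $dp/p$,
$$\int_0^\infty\sum_j\psi(pa_j)\frac{dp}{p}\le IT,\qquad\int_0^\infty J(p)\frac{dp}{p}\le CT.$$
The first term of (B.2) averages to $2\log p_0+\sqrt{IT}$. The second averages to at most $\sqrt{IT}$. By Jensen's inequality, the third averages to at most $CT^{1/4}$. This proves (i). ∎

**Proof of Proposition 1(ii).** Let $\phi_t=E[e^{\mathrm iW}\mid s_1,\dots,s_t]$. By Jensen's inequality,
$$1-|Ee^{\mathrm iW}|^2\ge E[1-|\phi_t|^2]\qquad\text{for every }t.$$
Put $b_t=\max_s|\theta_t(s)|$. Let $t$ be the last index with $b_t>1/T$, or $t=0$ if there is none. Let $b'=\max_{j>t}b_j$, with $b'=0$ if $t=T$. The tail sum $R=\sum_{j>t}\theta_j(s_j)$ satisfies $|R|\le Tb'\le1$.

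Suppose first that $t=0$ or $b'\ge1/(4T^2)$. Then $b'\ge b/(4\pi T^2)$. Each $\theta_j$ vanishes at $s^\circ$, so its range has length at least $b_j$. Applying (A.2) and part (i) conditionally,
$$1-|\phi_t|^2\ge\tfrac18b'^2\exp\big(-2\sqrt{IT}-CT^{1/4}\big).$$

Otherwise $t\ge1$ and $|R|\le1/(4T)$. Take two conditionally independent continuations after period $t-1$. With probability at least $\gamma^2$, the first has $|\theta_t(s_t)|=b_t$ and the second has $s_t=s^\circ$. The difference of their sums is then at distance at least $1/(2T)$ from $2\pi\mathbb Z$. By (A.1),
$$1-|\phi_{t-1}|^2\ge\gamma^2/(16T^2).$$
In both cases the constants and powers of $T$ are absorbed into $\exp(-CT^{1/4})$. ∎

**Proof of Proposition 1(iii).** The mean is zero by symmetry. The variance claim is invariant under scaling, so take $r_t=e^{\sqrt{I(T-t)}}$.

The variables $\zeta_t=-x_{t-1}s_t$ are independent signs with $P(\zeta_t=1)=\gamma$, and
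$$|W_t|=\big||W_{t-1}|+r_t\zeta_t\big|\le\max\{r_t,\ |W_{t-1}|+r_t\zeta_t\}.$$
Hence $|W_T|\le\max_t\big(r_t+\sum_{j>t}r_j\zeta_j\big)$. Apply $(y^+)^2\le p^{-2}e^{py}$ with $p=u^*/r_t$ to the $t$-th term. Since the weights decrease, this gives
$$EW_T^2\le C\sum_tr_t^2\exp\Big(-\sum_{j>t}\psi(u^*r_j/r_t)\Big). \tag{B.3}$$

Put $k=T-t$. The function $y\mapsto\psi(u^*e^{\sqrt{Iy}-\sqrt{Ik}})$ is bounded and unimodal on $[0,k]$. So the inner sum in (B.3) differs from its integral by at most $C$. Substituting $u=\sqrt{Ik}-\sqrt{Iy}$, the integral equals
$$
\frac2I\int_0^{\sqrt{Ik}}(\sqrt{Ik}-u)\psi(u^*e^{-u})\,du
\ \ge\ \frac2I\int_0^\infty(\sqrt{Ik}-u)\psi(u^*e^{-u})\,du
\ =\ 2\sqrt{Ik}-C.
$$
Every term of (B.3) is therefore bounded, and $EW_T^2\le CT$. Finally, $r_1^2\ge ce^{2\sqrt{IT}}$. ∎

## C Proofs of Section 5

**Proof of Theorem 1.** Take $i=1$ and $\eta=\delta/8$.

*Step 1: blurring the environment.* For each $(t,s,x)$, let $G_t(s,x)$ be a sum of $\lceil n^{1-\eta}\rceil$ variables uniform on $\{-1,0,1\}$. All these variables are drawn independently. Put $R_t=n\tau_t+G_t$. Let $\hat\tau_t$ be an $\ell^1$-nearest point of $\mathcal P(S\times X)$ to $R_t/n$, chosen by a fixed rule.

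The environment of each player, and of the outsider, is within $(2+2|G_t|)/n$ of $\hat\tau_t$. In the *blurred system*, all transitions use $\hat\tau_t$ and strategies are unchanged. By (A.3) and the chain rule, the relative entropy between the true and blurred systems, including the outsider and the $G_t$, is at most
$$C(n+1)\,T\,\frac{n^{1-\eta}}{n^2}\le CTn^{-\eta}. \tag{C.1}$$
Replacing the environment by $\hat\tau_t$ in the payoffs changes their expected total by $O(n^{-1/2})$.

*Step 2: freezing the record.* Fix a state $s^\circ$, and let $Y_t'$ be $Y_t$ without its $s^\circ$ coordinate. The *record* is
$$\mathbf y=(R_0,Y_1',R_1,\dots,Y_T',R_T)\in\mathbb Z^D,\qquad D\le CT\le n^{\eta/50}.$$
For an individual history $h=(s_0,x_0,\dots,s_T,x_T)$, let $Z(h)\in\{0,1\}^D$ be its contribution to the record. Thus $\mathbf y=\sum_jZ(h_j)+G$, where $G$ lists the $G_t$ and is zero in the $Y'$ coordinates.

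For fixed $\mathbf y\in\mathbb Z^D$, let $p_j^{\mathbf y}$ be the law of player $j$'s history when the counts and the $\hat\tau_t$ are read from $\mathbf y$. Here strategies are extended arbitrarily to impossible count histories. Define $p_\xi^{\mathbf y}$ likewise for strategy $\xi$, started at $s_{10}$. Let $q^{\mathbf y}$ be the law of $\sum_{j\ge2}Z(h_j)+G$ when the $h_j\sim p_j^{\mathbf y}$ and $G$ are independent.

Multiplying the one-step probabilities of the blurred system and summing over the other players' histories gives
$$P_\xi(\mathbf y,h)=p_\xi^{\mathbf y}(h)\,q^{\mathbf y}(\mathbf y-Z(h)) \tag{C.2}$$
for the record and player 1's history under $(\xi,\beta_{-1})$. For an outsider the corresponding law is $Q(\mathbf y)p_\xi^{\mathbf y}(h)$, where $Q(\mathbf y)=\sum_hP_{\beta_1}(\mathbf y,h)$.

*Step 3: Lemma 1 applies to every $q^{\mathbf y}$.* Write $\omega=(\theta,\nu)\in[-\pi,\pi]^D$, with $\theta$ for the $Y'$ coordinates and $\nu$ for the $R$ coordinates. Split $\mathcal N=\mathcal N_1+\mathcal N_2$ into the contributions of the players and of the summands of $G$.

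Under $p_j^{\mathbf y}$ the states satisfy the hypothesis of Proposition 1. Also $2\sqrt{IT}\le(1-\delta/2)\log n$. Part (ii) of that proposition therefore gives
$$\mathcal N_1(\theta,0)\ge n^{\delta/2-o(1)}\|\theta\|^2\ge n^{3\eta}\|\theta\|^2. \tag{C.3}$$
Directly, $\mathcal N_2(\omega)\ge cn^{1-\eta}\|\nu\|^2$. By (A.1), $\mathcal N_1(0,\nu)\le nD\|\nu\|^2$. The inequality $1-\cos(a-b)\le2(1-\cos a)+2(1-\cos b)$ now yields
$$n^{3\eta}\|\theta\|^2\le2\mathcal N_1(\theta,\nu)+2\mathcal N_1(0,\nu)\le CDn^\eta\mathcal N(\omega).$$
Together with the bound on $\mathcal N_2$, this gives $\mathcal N(\omega)\ge n^\eta\|\omega\|^2$. Each coordinate has variance at most $2n$, so Lemma 1 applies.

*Step 4: summing over records.* Let $m(\mathbf y)$ and $\Sigma(\mathbf y)$ be the mean and covariance of $q^{\mathbf y}$. The law under $q^{\mathbf y}$ of the first $k$ coordinates depends on $\mathbf y$ only through the blocks preceding the one that contains coordinate $k$. Factoring a Gaussian density into successive conditional densities therefore gives
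$$
\varphi_{\Sigma(\mathbf y)}(\mathbf y-m(\mathbf y))=\prod_{k=1}^D\frac{e^{-u_k^2/2}}{\sqrt{2\pi}\,d_k},\qquad u_k=\frac{y_k-\mu_k}{d_k},
$$
where $\mu_k$ and $d_k$ depend only on $y_1,\dots,y_{k-1}$. Moreover $d_k\ge n^{\eta/2}$, because $\Sigma(\mathbf y)\succeq n^\eta\mathrm{Id}$.

Call $\mathbf y$ *typical* if $|u_k|\le\log n$ for all $k$. Let $\Gamma(\mathbf y)$ be the product above for typical $\mathbf y$, and zero otherwise. The sum of the $k$-th factor over integers $y_k$ with $|u_k|\le\log n$ is $1+O(n^{-\eta/2})$, whatever the earlier coordinates. Summing over $y_D$, then $y_{D-1}$, and so on, we get
$$\sum_{\mathbf y}\Gamma(\mathbf y)=1+O(e_n), \tag{C.4}$$
with $e_n$ as in Lemma 1.

In the norm defined by $\Sigma(\mathbf y)^{-1}$, the vector $\mathbf y-m(\mathbf y)$ has length at most $\sqrt D\log n$ when $\mathbf y$ is typical. In the same norm, $Z(h)$ has length at most $\sqrt D\,n^{-\eta/2}$. Lemma 1 thus gives, for typical $\mathbf y$ and every $h$,
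$$q^{\mathbf y}(\mathbf y-Z(h))=(1+O(e_n))\Gamma(\mathbf y).$$
By (C.2) and (C.4), typical records have $P_\xi$-probability $1-O(e_n)$, and
$$\sum_{\mathbf y,h}\big|P_\xi(\mathbf y,h)-\Gamma(\mathbf y)p_\xi^{\mathbf y}(h)\big|=O(e_n). \tag{C.5}$$

*Step 5: conclusions.* The function $\Gamma$ does not depend on $\xi$. Taking $\xi=\beta_1$ in (C.5) gives $\sum_{\mathbf y}|Q(\mathbf y)-\Gamma(\mathbf y)|=O(e_n)$. So the player's law and the outsider's law of $(\mathbf y,h)$ differ by $O(e_n)$ in the blurred system. By (C.1) and Pinsker's inequality, the same holds in the true system. Since $e_n=o(n^{-2\eta/5})=o(n^{-\delta/20})$, this proves (i).

The total payoff evaluated at the $\hat\tau_t$ is a function of $(\mathbf y,h)$ bounded by $L$. This proves (ii).

For typical $\mathbf y$,
$$\|\mathbf y-m(\mathbf y)\|^2\le\operatorname{tr}\Sigma(\mathbf y)\cdot D(\log n)^2\le2nD^2(\log n)^2.$$
The $R_t$ block of $m(\mathbf y)$ is the sum over $j\ge2$ of the period-$t$ marginals of $p_j^{\mathbf y}$. In the true system, $p_j^{\mathbf y}$ is within $L\sum_t|\hat\tau_t-\tau_t|$ of the outsider's conditional law. Hence, on typical records,
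$$|\tau_t-\bar\tau_t|\le\frac{CD\log n}{\sqrt n}+\frac Cn\sum_{t'}|G_{t'}|.$$
The right side has expectation $O(e_n)$, and other records have probability $O(e_n)$. This proves (iii). The last assertion follows by applying (ii) to both $\xi$ and $\beta_i$. ∎

**Proof of Theorem 2.** Put $\rho=n^{-\delta/9}$. Let $W^i=\sum_{t=1}^Tr_ts_{it}\in[-1,1]$, and
$$\overline W=\sum_iW^i=\sum_{t=1}^Tr_t\big(Y_t(+1)-Y_t(-1)\big).$$
Say that the *test passes* if $\overline W\ge-\rho$.

In all profiles below, players choose $+1$ in period $T$ exactly when the test passes. This is a best response in that period, and it gives player $i$ the payoff
$$P(\text{pass})-c_*EW^i. \tag{C.6}$$

Let $\beta$ be the profile in which everyone uses the balancing rule before period $T$. The $W^i$ are then independent and centered. Since $\sqrt{1+\delta}>1+\delta/3$, Proposition 1(iii) gives $\sum_iE(W^i)^2\le\rho^3$. By Chebyshev's inequality,
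$$P(|\overline W|>\rho)\le\rho,\qquad P\Big(\Big|\sum_{j\ne i}W^j\Big|>\rho\Big)\le\rho. \tag{C.7}$$
The second bound holds whatever player $i$ does.

(i) Let $\xi$ always play $+1$. Then $W^i$ has mean $1-2\gamma$ and variance at most $\sum_tr_t^2\le r_1$, which tends to zero as $T\to\infty$. So $\overline W\to1-2\gamma$ in probability when player $i$ uses $\xi$, whereas $\overline W\to0$ when an outsider does.

(ii) Under $\beta$ each player gets at least $1-\rho$. Suppose player $i$ deviates. If $|\sum_{j\ne i}W^j|\le\rho$, passing requires $W^i\ge-2\rho$, so he gets at most $1+2c_*\rho$. In any event he gets at most $1+c_*$. By (C.7) his expected payoff is at most $1+3c_*\rho$. Hence $\beta$ is a $2\rho$-equilibrium. An outsider gains $c_*(1-2\gamma)$ by playing $-1$ before period $T$.

(iii) Publish only the result of the test. Before period $T$ strategies then depend on own histories alone, so the $W^i$ are independent. By (C.6), a unilateral change in these strategies alters the deviator's payoff by the same amount as it alters
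$$\Psi=P(\text{pass})-c_*E\overline W.$$

We claim that every such profile satisfies
$$P(\overline W\le E\overline W+2)\ge1/28. \tag{C.8}$$
Let $F=\overline W-E\overline W$ and $d^2=EF^2$. If $d\le1$, Chebyshev's inequality suffices. If $d>1$, independence gives $EF^4\le3d^4+4d^2\le7d^4$. Hölder's inequality then gives $E|F|\ge d/\sqrt7$. Since $E|F|=2EF^-\le2d\sqrt{P(F<0)}$, the claim follows.

Maximize $\Psi$ over the compact set of behavioral profiles with $P(\text{pass})\ge29/30$. This set contains the balancing profile, so the maximum is at least $1-\rho$. By (C.8), every profile in the set has $E\overline W\ge-3$. The maximizer therefore has
$$P(\text{pass})\ge1-\rho-3c_*.$$
By (C.6), a profitable deviation lowers $P(\text{pass})$ by at most $2c_*$. Since $1-\rho-5c_*\ge29/30$, it would stay in the set and raise $\Psi$, which is impossible. So the maximizer is an exact Nash equilibrium.

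By playing $-1$ before period $T$, the $i$-th outsider gains $c_*(1-2\gamma+EW^i)$. Averaging over $i$ and using $E\overline W\ge-3$ completes the proof. ∎

## D Proofs of Section 6

We drop the subscript $n$. Each $\tau\in\mathcal T$ has a positive state marginal, and so defines a stationary policy $\chi_\tau$ with transition matrix $P_\tau$. We use three standard facts about finite Markov decision processes with positive transitions; see Puterman [15, Chapter 8 and Appendix A].

**(F1)** Under $\chi_\tau$, the law of $(s_t,x_t)$ is within $2(1-\gamma)^t$ of $\tau$. If all other players use $\chi_\tau$, independence then gives $E|\tau_t^{-i}-\tau|\le2(1-\gamma)^t+C/\sqrt n$.

**(F2)** For each $\lambda:S\to\mathbb R$, there is $h$ with $\lambda+P_\tau h-h=\langle\lambda,\tau\rangle$.

**(F3)** For each $\phi:S\times X\to\mathbb R$, there is $h$ such that, for all $(s,x)$,
$$\phi(s,x)+\sum_{s'}g(s,x\mid s')h(s')-h(s)\le\max_{\mathcal T}\langle\phi,\cdot\rangle.$$
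Under any strategy, the expected sum of $\phi$ over $M$ periods is therefore at most $M\max_{\mathcal T}\langle\phi,\cdot\rangle+C$. Its expected normalized discounted sum is at most $\max_{\mathcal T}\langle\phi,\cdot\rangle+C/H$.

**Proof of Theorem 3(i).** Let $T=\lceil\sqrt{HH^*}\rceil$. Then $T/H\to\infty$, so periods after $T$ contribute $o(1)$ to payoffs. Also $T/H^*\to0$.

If $\sigma^2\le(\log n)^2$, then $T\le T_n^*/2$. Conditional on the measurement errors, all strategies are strategies in the sense of Section 3. Theorem 1(ii) applies uniformly in those errors.

If $\sigma^2>(\log n)^2$, then $T/\sigma^2=o(1)$. Run the $n$ players under $\beta$, together with an outsider who uses $\xi$. Compare this with the system in which the outsider replaces player $i$ in the published counts. In the second system the outsider has the role of player $i$ using $\xi$. Only the Gaussian publication kernels differ, and their means differ by at most $\sqrt2$ in Euclidean norm. The relative entropy through period $T$ is thus at most $(T+1)/\sigma^2$. Pinsker's inequality and $|\tau_t-\tau_t^{-i}|\le2/n$ give the first claim.

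Now let $f$ be strictly monotone, and consider $\epsilon_n$-equilibria with $\epsilon_n\to0$. Write $\mathbb E[\phi_t]=(1-\alpha)\sum_t\alpha^tE\phi_t$. An outsider who uses $\chi_{\tau^*}$ is independent of the environment. The first claim, (F1), and (F3) give, uniformly in $i$,
$$U_i\ge\mathbb E\langle f_{\tau_t},\tau^*\rangle-o(1),\qquad
\mathbb E f_{\tau^*}(s_{it},x_{it})\le v(\tau^*)+o(1). \tag{D.1}$$
The average of the $U_i$ is $\mathbb E\langle f_{\tau_t},\tau_t\rangle+O(1/n)$. Averaging both inequalities over $i$ and subtracting yields
$$\mathbb E\langle f_{\tau_t}-f_{\tau^*},\tau_t-\tau^*\rangle\ge-o(1).$$
The integrand is a continuous nonpositive function of $\tau_t$ that vanishes only where $f_{\tau_t}=f_{\tau^*}$. By compactness, $\mathbb E|f_{\tau_t}-f_{\tau^*}|\to0$. The two inequalities in (D.1) now give $U_i=v(\tau^*)+o(1)$. ∎

**Proof of Theorem 3(ii).** By enforceability and linear programming duality, there is $\lambda:S\to\mathbb R$ such that
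$$\tau\ \text{ maximizes }\ \langle f_\tau+\lambda,\cdot\rangle\ \text{ over }\mathcal T. \tag{D.2}$$
If $\langle\lambda,\cdot\rangle$ is constant on $\mathcal T$, then $\tau$ is a long-run NG equilibrium. By (F1) and (F3), it then suffices for everyone to use $\chi_\tau$.

Otherwise, add a constant to $\lambda$ so that $\langle\lambda,\cdot\rangle$ has maximum $d>0$ and minimum $-d$ on $\mathcal T$. Let these be attained at $\tau^+$ and $\tau^-$.

*Step 1: the blocks.* With a small constant $c_0$ and a large constant $C_0$, put
$$
\ell=\log(nH),\qquad\kappa=\frac{H}{\sigma^2+\ell^2},\qquad M=\lceil H/\sqrt\kappa\,\rceil,
$$
$$
a=c_0/\ell,\qquad K=\lceil3\ell/a\rceil,\qquad B=C_0\sqrt{M\ell},\qquad r_k=\frac{8aB}{d}(1-a)^k.
$$
The hypothesis implies $\kappa\to\infty$. Hence $K=o(M)$, $B=o(M)$, $M=o(H)$, and $\sigma^2\le M/\sqrt\kappa$. Also $\sum_kr_k=O(B)$ and $\sum_kr_k^2=O(M)$.

A block consists of $M$ *play* periods followed by $K$ *settlement* periods. In the play periods a player uses $\chi_\tau$ and accumulates
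$$A=\sum_{\text{play}}\big(\lambda(s_t)-\langle\lambda,\tau\rangle\big).$$
Number the settlement periods $0,\dots,K-1$, and set $W_k=A+\sum_{j<k}r_j\lambda(s_j)$. In settlement period $k$ the player uses $\chi_{\tau^-}$ if $W_k\ge0$, and $\chi_{\tau^+}$ otherwise.

*Step 2: a compliant player clears his account.* We claim that, from any initial state,
$$P(|W_K|>1/n)\le3e^{-3\ell}. \tag{D.3}$$
By (F2) and Azuma's inequality, $P(|A|>B)\le2e^{-3\ell}$ if $C_0$ is large.

Let $\iota_k=1$ if $W_k\ge0$, and $\iota_k=-1$ otherwise. By (F2) there are two functions $h_{\pm1}$ such that
$$\iota_k\lambda(s_k)=-d+h_{\iota_k}(s_k)-h_{\iota_k}(s_{k+1})+\mu_k,$$
where the $\mu_k$ are bounded martingale differences.

Put $\varrho_k=\sum_{j=k}^{K-1}r_j$. For $k\le K-1/a$, we have $\varrho_k\ge r_k/(2a)$ and $\sum_{j=k}^{K-1}r_j^2\le r_k\varrho_k$. For each such $k$, Azuma's inequality gives
$$P\Big(\sum_{j=k}^{K-1}r_j\mu_j>d\varrho_k/2\Big)\le e^{-c/a}\le e^{-4\ell},$$
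provided $c_0$ is small. Since $K\le e^\ell$, with probability at least $1-3e^{-3\ell}$ none of these events occurs and $|A|\le B$. We work on that event.

Let $k$ be the smallest index with $\iota_k=\dots=\iota_K$. If $k\ge1$, the sign has just changed, so $|W_k|\le Cr_k$. Summation by parts gives
$$|W_K|\le B\,\mathbf 1\{k=0\}+Cr_k-d\varrho_k+\sum_{j=k}^{K-1}r_j\mu_j.$$
If $k\le K-1/a$, the right side is at most $B\,\mathbf 1\{k=0\}+Cr_k-dr_k/(4a)$. This is negative, because $dr_0/(4a)=2B$ and $a\to0$. So $k>K-1/a$, and
$$|W_K|\le Cr_k/a\le CBe^{-aK}\le CBe^{-3\ell}\le1/n.$$
This proves (D.3).

*Step 3: the test.* The sum over players of their final accounts $W_K^i$ is an affine function of the counts in the block. Let $\hat W$ be the same function of the published counts. The error $\hat W-\sum_iW_K^i$ is Gaussian, with variance at most $C\sigma^2M\le CM^2/\sqrt\kappa$.

The test passes if
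$$\hat W\ge-1-M\kappa^{-1/8}.$$
After a pass, a new block begins with new accounts. After a failure, everyone uses $\chi_{\tau^p}$ forever, where $\tau^p$ minimizes $\bar v$ over $\mathcal T$.

Call a block *irregular* if some compliant player has $|W_K^i|>1/n$, or if the Gaussian error exceeds $M\kappa^{-1/8}$ in absolute value. Given the past, this has probability at most
$$p=3ne^{-3\ell}+2\exp(-c\kappa^{1/4})=o(M/H).$$
The bound holds even if one player deviates, since the others' behavior within a block does not depend on him.

Put $\bar\alpha=\alpha^{M+K}$, so that $1-\bar\alpha\sim M/H\to0$. If everyone complies, regular blocks pass. The expected discounted weight of the punishment phase is then at most $p/(1-\bar\alpha)=o(1)$. By (F1) and $K=o(M)$, every player gets $v(\tau)+o(1)$.

*Step 4: deviations.* Condition on the history at the start of a block. Let player 1 use any strategy, and let $q$ be the conditional probability of failure.

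If the block is regular and passes, then $W_K^1\ge-2-2M\kappa^{-1/8}$. His settlement changes his account by only $O(B)$, so his play total satisfies $A^1\ge-o(M)$. Always $A^1\ge-CM$. Hence
$$EA^1\ge-o(M)-CMq.$$
By (D.2) and (F3),
$$E\sum_{\text{play}}f_\tau(s_{1t},x_{1t})\le Mv(\tau)+C-EA^1\le M\big(v(\tau)+o(1)+Cq\big).$$
By (F1), replacing $f_\tau$ with the actual payoff changes this by $o(M)$. The settlement periods and the discounting within the block also contribute $o(M)$. So his expected normalized payoff in the block is at most $v(\tau)+o(1)+Cq$. After a failure, (F1) and (F3) bound his continuation payoff by $\bar v(\tau^p)+o(1)\le v(\tau)+o(1)$.

All these error terms are uniform over histories and strategies. Let $F_j$ be the probability that the first failure occurs in block $j\ge0$. Since $\sum_jF_j\le1$,
$$U_1-v(\tau)\le\sum_j\bar\alpha^j\Big[(1-\bar\alpha)\big(o(1)+CF_j\big)+F_j\,o(1)\Big]=o(1).$$
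Together with Step 3, this proves the theorem. ∎

## E Proofs of Section 7

**Proof of Proposition 2.** (i) Run the $n$ players under $\beta$, together with an outsider who uses $\xi$. Compare this with the system in which the outsider and player $i$ exchange roles in all environments. The strategies are unaffected, since they ignore the counts. Each of the $n+1$ agents sees his environment change by $O(1/n)$. By (A.3), the relative entropy is at most $CT/n$. Pinsker's inequality and Assumption 2 give the claim.

(ii) The proof of Theorem 1 uses the bound on $T$ only to obtain $D\le n^{\eta/50}$ and (C.3). With $\eta=1/16$, the first holds for $T\le n^{1/1000}$.

For the second, note that under $p_j^{\mathbf y}$ the states now form a Markov chain with transition probabilities at least $\gamma$. Given all the other states, $s_t$ therefore takes each value with probability at least $\gamma^2$. Choose $t$ at which $b=\max_{t,s}|\theta_t(s)|$ is attained. Conditioning on the other states and using (A.1) and Jensen's inequality,
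$$1-\big|Ee^{\mathrm i\sum_t\theta_t(s_t)}\big|^2\ge\gamma^4(1-\cos b)\ge c\|\theta\|^2/D.$$
Summing over the other players gives $\mathcal N_1(\theta,0)\ge n^{3\eta}\|\theta\|^2$, as required. ∎
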